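\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\f}[1]{\mathbf{#1}}
\newcommand{\A}{\f A}
\newcommand{\Hb}{\f H}
\newcommand{\Z}{\f Z}
\newcommand{\I}{\f I}
\newcommand{\bb}{\f b}
\newcommand{\x}{\f x}
\newcommand{\y}{\f y}
\newcommand{\z}{\f z}
\newcommand{\n}{\f n}
\newcommand{\ff}{\f f}
\newcommand{\xp}{\f x^{+}}
\newcommand{\bp}{\f b^{\perp}}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathcal E}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\ve}{\varepsilon}
\newcommand{\lr}[1]{\langle #1\rangle}

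\title{Pseudo-inverse Solutions of Inconsistent Symmetric Systems\\ in Finite Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conjugate residual (CR) method of 1955 and the minimum residual (MINRES) method of 1975 are the standard short recurrences for inconsistent symmetric systems. In exact arithmetic, one projection of their last iterate gives the pseudo-inverse solution. We study what can be computed in finite precision. We first establish a square root barrier: errors of size $\ve$ can keep every iterate of these methods, projected or not, at a distance of order $\sqrt\ve$ from that solution, even when the condition number is at most five. Our main theorem overcomes the barrier. For every symmetric matrix with a well-determined numerical rank and every right-hand side, a range-restricted short recurrence with a new stopping test converges in floating-point arithmetic at the minimax rate of the slightly widened nonzero spectrum. It stops with the smallest error that perturbation theory allows, up to a polynomial in the iteration limit. It uses one matrix-vector product per step, no reorthogonalization and no information about the null space, and it cannot break down. Under a stronger condition on the precision, four runs remove the polynomial factor. The results also cover rectangular least-squares problems of any rank.
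\end{abstract}

\section{Introduction}

Let $\A\in\R^{d\times d}$ be symmetric, possibly singular and indefinite, and let $\bb\in\R^d$. The system
\begin{equation}\label{eq:system}
\A\x=\bb
\end{equation}
is inconsistent when $\bb\notin\mathrm{Range}(\A)$. The natural target is then the pseudo-inverse solution $\xp=\A^\dagger\bb$. Such systems come from Neumann problems, from kernel regression, and from Newton-type methods with singular Hessians. The classical short recurrences for \eqref{eq:system} are the conjugate gradient (CG) method of Hestenes and Stiefel \cite{HS}, the CR method of Stiefel \cite{St}, and the MINRES method of Paige and Saunders \cite{PS}.

Their behavior in exact arithmetic is now well understood. MINRES-QLP \cite{CPS} terminates at $\xp$. Liu, Milzarek and Roosta \cite{LMR} obtain $\xp$ by one projection of the last MINRES iterate; see also \cite{DFW}. Lim, Liu and Roosta \cite{LLR} give corrections of CG and CR with the same property, provided that no breakdown occurs. They also report that CG is too unstable for their correction to deliver what the theory promises, whereas CR and MINRES behave well in their experiments.

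This leaves the practical question open. These guarantees concern the step at which the Krylov subspace becomes invariant, which a floating-point computation typically never sees. Moreover, an arbitrarily small perturbation can make $\A$ nonsingular, with a huge solution unrelated to $\xp$. The usual strategy, which is to show that the method solves a nearby system, is therefore not enough. Can a short recurrence compute $\xp$ to working accuracy, at the speed of MINRES, without being given the null space?

\subsubsection*{Contributions}
Let $\ve$ be the size of the rounding errors. Informally, we prove the following.
\begin{enumerate}[label=(\roman*)]
\item CR, MINRES, MINRES-QLP and the corrected methods of \cite{LLR,LMR} can lose half of the available digits, whatever stopping rule is used (Theorem~\ref{thm:barrier}). The cause is the minimum residual condition itself, so reorthogonalization does not help.
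\item Algorithm~\ref{alg:main} answers the question affirmatively (Theorem~\ref{thm:main}). Its computed iterates converge at the minimax rate of tiny intervals around the \emph{nonzero} eigenvalues. If $\|\A\|\le1$ and $N$ is the iteration limit, it stops with
\[
\|\x_k-\xp\|\le CN^{9/2}\ve\left(\|\A^\dagger\|\,\|\xp\|+\|\A^\dagger\|^2\,\|\bb-\A\xp\|\right).
\]
The bracket is the condition number of the problem. The only hypothesis on $\A$ is that $N^3\ve\|\A^\dagger\|$ is small.
\item Under a stronger smallness condition, four runs give this bound without the factor $N^{9/2}$ (Corollary~\ref{cor:refine}). Both bounds extend to rectangular matrices of any rank (Corollary~\ref{cor:rect}).
\end{enumerate}
We know of no earlier floating-point convergence theorem for a short-recurrence Krylov method on singular inconsistent systems. Table~\ref{tab} summarizes the comparison.

\begin{table}[htbp]\centering
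\begin{tabular}{|l|c|c|}\hline
& Exact arithmetic & Errors of size $\ve$\\\hline
CG & fails \cite{LLR} & ---\\\hline
Corrected CG and CR \cite{LLR} & $\xp$, barring breakdown & can stall at $\sqrt\ve$ (Theorem~\ref{thm:barrier})\\\hline
Projected MINRES \cite{LMR}, QLP \cite{CPS} & $\xp$ & can stall at $\sqrt\ve$ (Theorem~\ref{thm:barrier})\\\hline
Algorithm~\ref{alg:main} & $\xp$ & reaches $\ve$ (Theorem~\ref{thm:main})\\\hline
\end{tabular}
\caption{Attainable error for inconsistent systems, up to factors depending on the conditioning and the number of steps.}\label{tab}
\end{table}

After fixing notation, we recall the known results in Section~\ref{sec:review}. Section~\ref{sec:fp} contains the two theorems, and Section~\ref{sec:cons} draws consequences. The accounting of individual rounding errors is in Appendix~\ref{app:round}.

\subsubsection*{Notations and Definitions}
Vectors and matrices are in bold, and $\|\cdot\|$ is the Euclidean or spectral norm. We assume that $\A\ne\f0$ and $\bb\neq\f 0$, and that $\A$ is scaled so that $\|\A\|\le1$. We put $\kappa=\|\A^\dagger\|\ge1$. The orthogonal projector onto $\mathrm{Null}(\A)$ is $\boldsymbol\Pi$, and $\bp=\boldsymbol\Pi\bb$. All methods start from zero, and $\K_k=\mathrm{Span}\{\bb,\dots,\A^{k-1}\bb\}$, with $\K_k=\{\f0\}$ for $k\le0$. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants only.

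\begin{definition}[Sensitivity]
The sensitivity of \eqref{eq:system} is $\chi=\kappa\|\xp\|+\kappa^2\|\bp\|$.
\end{definition}
Since $\bb=\A\xp+\bp$, we have $\kappa\|\bb\|\le\chi\le2\kappa^2\|\bb\|$.

\begin{remark}[The Best Possible Accuracy]\label{rem:wedin}
The tangent directions to the symmetric matrices of the same rank as $\A$ are the symmetric $\f E$ with $\boldsymbol\Pi\f E\boldsymbol\Pi=\f0$. By Wedin's expansion \cite{We}, the derivative of $\xp$ in such a direction is
\[
-\A^\dagger\f E\xp+(\A^\dagger)^2\f E\bp+\boldsymbol\Pi\f E\A^\dagger\xp .
\]
Let $\f u$ be a unit eigenvector whose eigenvalue has modulus $1/\kappa$. A reflection of $\mathrm{Range}(\A)$ that sends $\xp$ to $\|\xp\|\f u$ gives a derivative of norm $\kappa\|\xp\|$. The direction $(\f u\bb^{\perp\top}+\bp\f u^\top)/\|\bp\|$ gives at least $\kappa^2\|\bp\|$. Thus, if products with $\A$ carry errors of size $\ve\to0$, no method can guarantee an error of smaller order than $\ve\chi$.
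\end{remark}

\begin{definition}[Minimax Rate]
For a tolerance $\tau\ge0$, let $\Lambda_\tau$ be the set of real numbers within $\tau$ of a nonzero eigenvalue of $\A$, and let
\[
\rho_k=\min_{\deg p\le k,\ p(0)=1}\ \max_{t\in\Lambda_\tau}|p(t)|.
\]
\end{definition}

\section{Exact Arithmetic and Nonsingular Systems: Review}\label{sec:review}

The MINRES iterate $\x_k^{\mathrm M}$ minimizes $\|\bb-\A\x\|$ over $\K_k$. CR produces the same iterates unless it breaks down \cite{LLR}. The procedures mentioned above subtract from $\x^{\mathrm M}_k$ a multiple of its residual or of a search direction. The following definition covers all of them.

\begin{definition}[Minimum Residual Output]\label{def:mr}
A vector $\x$ is a minimum residual output for $(\A,\bb)$ at step $k$ if $\x\in\K_{k+1}$ and $\A(\bb-\A\x)\perp\K_{k-1}$.
\end{definition}

\begin{fact}\label{fact:mr}
In exact arithmetic, each of the following gives a minimum residual output when it is stopped at step $k$: CR, MINRES, the projection of \cite{LMR}, Algorithms 3 and 4 of \cite{LLR}, and MINRES-QLP with or without its last coefficient set to zero.
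\end{fact}
The verification is in Appendix~\ref{app:fact}.

Another approach is to minimize the residual over $\A\K_k$, as in MR-II \cite{Ha,CRZ}. Dykes, Marcell\'an and Reichel \cite{DMR} implement this for ill-posed problems by starting the Lanczos process from $\bb$ and using two QR factorizations. Algorithm~\ref{alg:main} is an arrangement of their idea. Its stopping test and its analysis are our contribution. Brown and Walker \cite{BW} showed that the projected problems of GMRES become ill conditioned on inconsistent systems. Morikuni and Rozlo\v zn\'ik \cite{MR} showed that range restriction avoids this for range-symmetric matrices in exact arithmetic. MINARES \cite{MOS} instead minimizes $\|\A(\bb-\A\x)\|$ over $\K_k$. Its optimal value will enter our stopping test.

In finite precision, the theory rests on the work of Paige \cite{P76,P10} and Greenbaum \cite{Gr}. Convergence results for linear systems appear in \cite{Gr,DGK,MMS}, and the attainable accuracy of MINRES is studied in \cite{SVM}. A recent survey of open questions is \cite[Section 2.6]{Sim}. These results for linear systems concern nonsingular matrices. We work in the following standard model.

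\begin{assumption}[Rounding Errors]\label{as:round}
Scalar operations, including square roots, have relative error at most $\ve$. A computed inner product $\lr{\f v,\f w}$ has error at most $\ve\|\f v\|\|\f w\|$. A computed product $\A\f v$ has error at most $\ve\|\f v\|$. There is no overflow or underflow. The errors are otherwise arbitrary.
\end{assumption}
For IEEE arithmetic with unit roundoff $u$, some $\ve$ with $u\le\ve=O(d^{3/2}u)$ is admissible \cite{Hi}. The model includes the error of storing $\A$, so the stored matrix need not be singular.

\section{Inconsistent Systems in Finite Precision}\label{sec:fp}

\subsection{Conjugate Residual and MINRES}

Assumption~\ref{as:round} allows every product $\A\f v$ to be returned as $(\A+\theta\I)\f v$, for a fixed $|\theta|\le\ve$, while all other operations are exact. This already destroys half of the digits. Define
\[
m_j=\min_{\x\in\K_j}\|\A(\bb-\A\x)\|,
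\]
a nonincreasing sequence that depends only on the unperturbed system.

\begin{theorem}[The Square Root Barrier]\label{thm:barrier}
Let $\bp\neq\f0$, $0<|\theta|\le1/\kappa$ and $4\sqrt{|\theta|}(\|\xp\|+\|\bp\|)\le\|\bp\|$. Put $h=\sqrt{|\theta|}\,\|\bp\|/4$, and consider minimum residual outputs for $(\A+\theta\I,\bb)$.
\begin{enumerate}[label=(\alph*)]
\item There are at most three steps at which some output lies within $h$ of $\xp$.
\item Let $0<\varrho\le1$. Suppose that $m_0\ge h$, and that $m_{j+1}\ge\varrho m_j$ whenever $m_j\ge\varrho^2h$. Then every output at every step has distance at least $\varrho^3h$ from $\xp$.
\end{enumerate}
\end{theorem}
\begin{proof}
The shift does not change the Krylov subspaces. Let $\x$ be an output at step $k$, and put $e=\|\x-\xp\|$. Since $\A(\bb-\A\x)=\A^2(\xp-\x)$,
\begin{equation}\label{eq:low1}
e\ge m_{k+1}.
\end{equation}
Let $k\ge2$, and let $\n\in\K_{k-1}$ be a residual that attains $\|\A\n\|=m_{k-2}$. Then $\boldsymbol\Pi\n=\bp$ and $\|\n\|\le\|\bp\|+\kappa m_{k-2}$. Insert
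\[
\bb-(\A+\theta\I)\x=\bp-(\A+\theta\I)(\x-\xp)-\theta\xp
\]
into the orthogonality condition of Definition~\ref{def:mr}, tested against $\n$. This gives
\[
\theta\|\bp\|^2=\lr{(\A+\theta\I)\n,\ (\A+\theta\I)(\x-\xp)+\theta\xp}.
\]
Both $|\theta|\|\xp\|$ and $|\theta|\|\bp\|$ are at most $h$. Hence $16h^2\le(2m_{k-2}+h)(2e+h)$, and so
\begin{equation}\label{eq:low2}
\max\{e,m_{k-2}\}>h.
\end{equation}
If an output at step $j$ has error at most $h$, then $m_{j+1}\le h$ by \eqref{eq:low1}. By \eqref{eq:low2}, every output at a step $k\ge j+3$ then has error above $h$. This proves (a).

For (b), we may assume $e\le h$. Then $m_j\ge h$ for $j=\max\{k-2,0\}$, and therefore $e\ge m_{k+1}\ge m_{j+3}\ge\varrho^3h$.
\end{proof}

The hypothesis in (b) only excludes an abrupt drop of $m_j$, such as occurs at exact termination.

\begin{example}\label{ex}
Let $0<|\theta|\le10^{-5}$, and let $\f J=\frac15\,\mathrm{tridiag}(1,3,1)$ have order $\ell\ge7+\frac12\log_2(1/|\theta|)$. Take $\A=\mathrm{diag}(0,\f J)$ and $\bb=(1,\f J^{-1}\f e_1)$, in any orthonormal basis. Then $\kappa\le5$, $\|\bp\|=1$ and $\|\xp\|\le25$. The number $m_j$ is the $j$th MINRES residual norm for $(\f J,\f e_1)$. The left null vector of the leading $(j+1)\times j$ block of $\f J$ has entries $(-1)^iF_i$, where $F_0=1$, $F_1=3$ and $F_{i+1}=3F_i-F_{i-1}$. Thus $m_j^{-2}=F_0^2+\dots+F_j^2$ for $j<\ell$.

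Since $2F_i\le F_{i+1}\le3F_i$, we have $m_{j+1}\ge m_j/\sqrt{10}$ for $j<\ell-1$, and $m_{\ell-1}\le\sqrt{|\theta|}/64$. Part (b) applies with $\varrho=1/\sqrt{10}$. \emph{Every} minimum residual output therefore has error at least $\sqrt{|\theta|}/127$, although $\chi\le150$.
\end{example}

\begin{remark}
The shift is not a special perturbation. If $\A$ has nullity one and $\f E$ is small and symmetric, then $\A+\f E=\A'+\theta\I$, where $\theta$ is the eigenvalue of $\A+\f E$ nearest to zero. Here $\A'$ has the same rank as $\A$, $\|\A'-\A\|\le2\|\f E\|$, and $\theta=\lr{\bp,\f E\bp}/\|\bp\|^2$ to first order. Theorem~\ref{thm:barrier} is nevertheless a statement about admissible errors in a single run. It does not describe every IEEE computation, and it does not cover restarts, MINARES, or methods based on the normal equations.
\end{remark}

\begin{remark}
Growth of the CG residuals, as observed in \cite{Ka,LLR}, needs no rounding errors. The $k$th CG residual $\f r$ has null component $\bp$ and is orthogonal to $p(\A)\bb$ whenever $\deg p<k$. Taking the minimax polynomial gives $\|\bp\|^2\le\rho_{k-1}\|\bb\|\|\f r\|$.
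\end{remark}

\subsection{A Range-restricted Recurrence}

The subspace $\K_k$ contains ever better approximations to $\bp$, and minimizing the residual along them amplifies the errors. In exact arithmetic, $\A\K_k$ contains no such vectors. In finite precision, its basis acquires null components, which the recurrence can amplify exponentially. We will show that these components stay harmless for as long as is needed to reach full accuracy, and that one scalar test detects the end of this period.

For a tridiagonal matrix whose $j$th column has the entries $(a_-,a,a_+)$ in rows $j-1,j,j+1$, one step of the Givens QR factorization is
\begin{equation}\label{eq:rot}
\begin{gathered}
\omega_j=s_{j-2}a_-,\qquad \delta_j=s_{j-1}a+c_{j-1}c_{j-2}a_-,\qquad \bar\gamma_j=c_{j-1}a-s_{j-1}c_{j-2}a_-,\\
\gamma_j=(\bar\gamma_j^2+a_+^2)^{1/2},\qquad c_j=\bar\gamma_j/\gamma_j,\qquad s_j=a_+/\gamma_j,
\end{gathered}
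\end{equation}
with $c_0=c_{-1}=1$ and $s_0=s_{-1}=0$. Column $j$ of the triangular factor has $(\omega_j,\delta_j,\gamma_j)$ in rows $j-2,j-1,j$. Algorithm~\ref{alg:main} runs two copies of \eqref{eq:rot}. The second is marked by primes.

\begin{algorithm}[htbp]
\caption{Range-restricted Minimum Residual with Pseudo-inverse Solution}\label{alg:main}
\begin{algorithmic}[1]
\Require $\A$, $\bb$, an iteration limit $N\ge1$ and a tolerance $\tau$
\State $\phi_0=\|\bb\|$, \ $\f v_1=\bar{\f w}_0=\bb/\phi_0$, \ $\f v_0=\x_0=\f d_0=\f d_{-1}=\f0$, \ $\beta_1=\beta_1'=0$
\For{$k=0,1,\dots,N$, with $j=k+1$,}
\State $\f a=\A\f v_j-\beta_j\f v_{j-1}$, \ $\alpha_j=\lr{\f v_j,\f a}$, \ $\f a=\f a-\alpha_j\f v_j$ \Comment{Lanczos Step}
\State If $\f a=\f0$, set $\f a=u\f v_j$ \Comment{Unit Roundoff $0<u\le\ve$}
\State $\beta_{j+1}=\|\f a\|$, \ $\f v_{j+1}=\f a/\beta_{j+1}$
\State Get $\delta_j,\gamma_j,c_j,s_j$ from $(\beta_j,\alpha_j,\beta_{j+1})$ by \eqref{eq:rot}
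\State $\f w_j=c_j\bar{\f w}_k+s_j\f v_{j+1}$, \ $\bar{\f w}_j=c_j\f v_{j+1}-s_j\bar{\f w}_k$, \ $t_j=c_j\phi_k$, \ $\phi_j=-s_j\phi_k$
\If{$k=0$}
\State $\psi_0=\gamma_1\phi_0$, \ $\bar\zeta_1=t_1$
\Else
\State $\alpha'_k=c_kc_{k-1}\gamma_k+s_k\delta_{k+1}$, \ $\beta'_{k+1}=s_k\gamma_{k+1}$
\State Get $\omega_k',\delta'_k,\gamma'_k,c'_k,s'_k$ from $(\beta'_k,\alpha'_k,\beta'_{k+1})$ by \eqref{eq:rot}
\State $\zeta_k=c_k'\bar\zeta_k+s_k't_{k+1}$, \ $\bar\zeta_{k+1}=c_k't_{k+1}-s_k'\bar\zeta_k$, \ $\psi_k=s_k'\psi_{k-1}$
\State $\f d_k=(\f w_k-\delta_k'\f d_{k-1}-\omega_k'\f d_{k-2})/\gamma_k'$, \ $\x_k=\x_{k-1}+\zeta_k\f d_k$
\EndIf
\State If $\psi_k\le\tau\max\{|\phi_k|,\tau\phi_0\}$, exit the loop \Comment{Stopping Test}
\EndFor
\State \Return the last $\x_k$
\end{algorithmic}
\end{algorithm}

Line 4 makes every $\beta_{j+1}$ positive, so no division by zero can occur. In exact arithmetic and before termination of the Lanczos process, the $\f w_j$ are an orthonormal basis of $\A\K_k$, and $\x_k$ minimizes the residual over that space. Also, $|\phi_k|$ is the MINRES residual norm and $\psi_k=m_k$. The test thus compares the optimal values of MINARES and MINRES, neither of whose iterates is formed.

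\begin{assumption}[Tolerance]\label{as:tol}
For a sufficiently large absolute constant $C_0$,
\[
C_0N^2\ve\le\tau\le\frac1{C_0N\kappa}.
\]
\end{assumption}
The choice $\tau=C_0N^2\ve$ needs no knowledge of $\kappa$. In this section and in Appendix~\ref{app:round}, both assumptions are in force, and hidden constants do not depend on $C_0$.

\subsubsection{An Exact Model of the Computation}

Fix a step $k\le N$ that the algorithm reaches, and put $M=k+2$. All quantities of Algorithm~\ref{alg:main} now denote computed values. In $\R^M$, let $\ff=\phi_0\f e_1$ and $\E_j=\mathrm{Span}\{\f e_1,\dots,\f e_j\}$. Using $M$ blocks, define
\[
\A_\oplus=\mathrm{diag}(\A,\dots,\A),\quad \bb_\oplus=(\bb,\f0,\dots,\f0),\quad \x_\oplus=(\xp,\f0,\dots,\f0),\quad \f L=[\,\I\ \cdots\ \I\,].
\]
For a tridiagonal $\Hb\in\R^{M\times M}$ with positive subdiagonal, set
\[
\X_j=\Hb\E_j,\qquad \Phi_j=\min_{\y\in\X_j}\|\ff-\y\|,\qquad \Psi_j=\min_{\y\in\X_j}\|\Hb(\ff-\y)\|.
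\]
Note that $\X_j=\{q(\Hb)\ff:\deg q\le j,\ q(0)=0\}$, and that $\E_{j+1}$ is the direct sum of $\X_j$ and $\mathrm{Span}\{\ff\}$. The next lemma, proved in Appendix~\ref{app:round}, is all that we need about rounding.

\begin{lemma}\label{lem:model}
Let $\eta=C_1N^2\ve$, where $C_1$ is a suitable absolute constant. There are such a matrix $\Hb$ and a matrix $\Z\in\R^{dM\times M}$ with orthonormal columns that have the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\|\Z\ff-\bb_\oplus\|\le\eta\|\bb\|$, $\|\Hb-\Hb^\top\|\le\eta$, and $\|\A_\oplus\Z\y-\Z\Hb\y\|\le\eta\|\y\|$ for $\y\in\E_{k+1}$.
\item There are a symmetric $\widehat\A$ with $\|\widehat\A-\A_\oplus\|\le\eta$ and a diagonal $\boldsymbol\Sigma$ with $\|\boldsymbol\Sigma^{\pm1}\|\le2$ such that $\Z\boldsymbol\Sigma^{-1}p(\Hb)\ff=p(\widehat\A)\Z\ff$ whenever $\deg p\le k+1$.
\item If $j\le k$ and $\|\y\|\le2\kappa\|\Hb\y\|$ on $\X_j$, then $|\phi_j|/\Phi_j$ and $\psi_j/\Psi_j$ lie in $[2/3,3/2]$.
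\item If $\|\y\|\le2\kappa\|\Hb\y\|$ on $\X_k$, then
\[
\|\x_k-\f L\Z\y_k\|\le\eta\kappa(\|\y_k\|+\|\bb\|),
\]
where $\y_k$ minimizes $\|\tilde\ff-\tilde\Hb\y\|$ over $\X_k$, for some $\tilde\ff,\tilde\Hb$ with $\|\tilde\ff-\ff\|\le\eta\|\bb\|$ and $\|\tilde\Hb-\Hb\|\le\eta$.
\end{enumerate}
\end{lemma}

By Assumption~\ref{as:tol}, the numbers $\eta/\tau$, $N\tau\kappa$ and $N\eta\kappa$ are as small as we wish. Whenever (c) applies, the outcome of the test at step $j$ gives
\begin{equation}\label{eq:test}
\text{failure: }\ \Psi_j\ge\tfrac\tau4\max\{\Phi_j,\tau\|\bb\|\},\qquad
\text{success: }\ \Psi_j\le4\tau\max\{\Phi_j,\tau\|\bb\|\}.
\end{equation}
Let $\f P$ be the orthogonal projector onto $\mathrm{Null}(\A_\oplus)$. The seminorm $\nu(\y)=\|\f P\Z\y\|\le\|\y\|$ measures null components. By (a), every $\y\in\E_{k+1}$ satisfies
\begin{equation}\label{eq:basic}
\nu(\Hb\y)\le\eta\|\y\|,\qquad \|(\I-\f P)\Z\y\|\le\kappa(\|\Hb\y\|+\eta\|\y\|).
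\end{equation}
Since $\eta\kappa\le1/4$, it follows that
\begin{equation}\label{eq:split}
\tfrac34\|\y\|\le\nu(\y)+\kappa\|\Hb\y\|.
\end{equation}

\subsubsection{Convergence and Attainable Accuracy}

The central step is that a failure of the test at step $j$ keeps the \emph{next} search space away from the null space. The search space is therefore still well conditioned at the step where the algorithm stops.

\begin{lemma}\label{lem:cond}
For every $j\le k$, every $\y\in\X_j$ and every $a\in\R$, the vector $\f g=a\ff+\y$ satisfies
\begin{equation}\label{eq:star}
\|\f g\|\le2|a|\Phi_j+2\kappa\|\Hb\f g\|.
\end{equation}
In particular, the hypotheses of Lemma~\ref{lem:model}(c),(d) hold.
\end{lemma}
\begin{proof}
We prove by induction that $\nu(\y)\le\|\y\|/4$ on $\X_j$. This is trivial for $\X_0=\{\f0\}$. Assume it for some $j\le k$. The component of $\f g$ orthogonal to $\X_j$ has norm $|a|\Phi_j$, and its component in $\X_j$ has norm at most $\|\f g\|$. So $\nu(\f g)\le|a|\Phi_j+\|\f g\|/4$, and \eqref{eq:split} gives \eqref{eq:star}. The case $a=0$ shows that Lemma~\ref{lem:model}(c) applies at step $j$.

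If $j<k$, the test failed at step $j$, so $\Phi_j\le4\Psi_j/\tau$. By the definition of $\Psi_j$, we also have $|a|\Psi_j\le\|\Hb\f g\|$. Hence \eqref{eq:basic} and \eqref{eq:star} yield
\[
\nu(\Hb\f g)\le\eta\|\f g\|\le\eta\,(8/\tau+2\kappa)\|\Hb\f g\|\le\tfrac14\|\Hb\f g\|.
\]
As $\f g$ ranges over $\E_{j+1}$, the vector $\Hb\f g$ ranges over $\X_{j+1}$. This completes the induction.
\end{proof}

Next, $\Psi_k$ decreases at the minimax rate until the test succeeds.

\begin{lemma}\label{lem:rate}
If the test fails at step $k$, then $\Psi_k\lesssim\rho_k\|\bb\|$.
\end{lemma}
\begin{proof}
Let $p$ attain $\rho_k$, and put $\f g=p(\Hb)\ff\in\ff+\X_k$. By Weyl's inequality, the spectrum of $\widehat\A$ lies in $[-\eta,\eta]\cup\Lambda_\tau$. Treating these two sets separately gives
\[
\|\widehat\A p(\widehat\A)\Z\ff\|\le2\rho_k\|\ff\|+\eta\|p(\widehat\A)\Z\ff\|.
\]
By Lemma~\ref{lem:model}(b) and \eqref{eq:star},
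\[
\|\Hb\f g\|\le4\rho_k\|\ff\|+4\eta\|\f g\|\le4\rho_k\|\ff\|+8\eta\Phi_k+8\eta\kappa\|\Hb\f g\|.
\]
Now $\tau\Phi_k/4\le\Psi_k\le\|\Hb\f g\|$. So the last two terms add up to at most $\|\Hb\f g\|/2$, and the claim follows.
\end{proof}

The same quantity controls how well $\X_k$ approximates the pseudo-inverse solution, including its null component. The construction below is an algebraic version of the projections in \cite{LLR,LMR}. It is used only in the proof.

\begin{lemma}\label{lem:approx}
Put $\Psi=\Psi_k$ and $\Delta=N^2\kappa^2\Psi+\eta\chi$. There are $\z\in\X_k$, $\n\in\ff+\X_k$ and $\sigma\in\R$ such that
\begin{gather}
\ff-\Hb\z=\n+\sigma\Hb\n,\qquad\|\Hb\n\|=\Psi,\qquad|\sigma|\le2N\kappa,\label{eq:z}\\
\|\Z\z-\x_\oplus\|\lesssim\Delta,\qquad\kappa^2\|\n\|\lesssim\chi+N\kappa^3\Psi.\label{eq:zbound}
\end{gather}
\end{lemma}
\begin{proof}
Let $\n=p(\Hb)\ff$ attain $\Psi$, where $p(0)=1$ and $\deg p\le k$. Then $\Hb\n\perp\Hb\X_k$. Let $\lambda$ be a complex root of $p$, and write $p(t)=(1-t/\lambda)p_1(t)$. The vector $\f g=\Hb p_1(\Hb)\ff$ is a nonzero element of the complexification of $\X_k$. Since $\Hb\n=\f g-\Hb\f g/\lambda$ is orthogonal to $\Hb\f g$, Lemma~\ref{lem:cond} gives $1/|\lambda|\le\|\f g\|/\|\Hb\f g\|\le2\kappa$.

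Summing over the roots, let $\sigma=\sum\lambda_i^{-1}=-p'(0)$. Then $(1+\sigma t)p(t)=1-t^2q(t)$, where $\deg q\le k-1$ and
\[
|q(0)|=\tfrac12\Bigl|\sigma^2+\sum\lambda_i^{-2}\Bigr|\le4N^2\kappa^2.
\]
The vector $\z=\Hb q(\Hb)\ff$ lies in $\X_k$ and satisfies \eqref{eq:z}. For $k=0$, this means $q=0$ and $\z=\f0$.

We first bound the null component. The vector $\y=q(\Hb)\ff-q(0)\n$ lies in $\X_k$, and $\z=q(0)\Hb\n+\Hb\y$. Thus $\|\y\|\le2\kappa(\|\z\|+|q(0)|\Psi)$, and \eqref{eq:basic} gives
\begin{equation}\label{eq:null}
\nu(\z)\le|q(0)|\Psi+\eta\|\y\|\lesssim N^2\kappa^2\Psi+\eta\kappa\|\z\|.
\end{equation}
For the range component, use $\A_\oplus\x_\oplus=(\I-\f P)\bb_\oplus$, Lemma~\ref{lem:model}(a), \eqref{eq:z} and \eqref{eq:basic}:
\begin{equation}\label{eq:range}
\begin{split}
\|\A_\oplus(\Z\z-\x_\oplus)\|&\le\|(\I-\f P)\Z(\ff-\Hb\z)\|+\eta(\|\z\|+\|\bb\|)\\
&\le\kappa(\Psi+\eta\|\n\|)+|\sigma|\Psi+\eta(\|\z\|+\|\bb\|).
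\end{split}
\end{equation}
Applying $\nu$ to \eqref{eq:z} gives
\begin{equation}\label{eq:nun}
\bigl|\nu(\n)-\|\bp\|\bigr|\le|\sigma|\Psi+\eta(\|\z\|+\|\bb\|),
\end{equation}
and then \eqref{eq:split} gives
\begin{equation}\label{eq:n}
\|\n\|\lesssim\|\bp\|+N\kappa\Psi+\eta(\|\z\|+\|\bb\|).
\end{equation}
Now $e=\|\Z\z-\x_\oplus\|$ is at most $\nu(\z)+\kappa\|\A_\oplus(\Z\z-\x_\oplus)\|$, and $\|\z\|\le\|\xp\|+e$. Combining \eqref{eq:null}, \eqref{eq:range} and \eqref{eq:n} gives $e\lesssim\Delta+\eta\kappa e$, so $e\lesssim\Delta$. Finally, substitute $\|\z\|\lesssim\|\xp\|+\Delta$ into \eqref{eq:n} and use $N\eta\kappa\le1$. This gives the second bound in \eqref{eq:zbound}.
\end{proof}

These three lemmas lead to the main result.

\begin{theorem}[Pseudo-inverse Solution in Finite Precision]\label{thm:main}
Let $\A$ be symmetric and let $\bb$ be arbitrary. Under Assumptions~\ref{as:round} and \ref{as:tol}, the following hold, with an absolute constant $C$, at every step $k$ reached by Algorithm~\ref{alg:main}.
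\begin{enumerate}[label=(\alph*)]
\item The computed iterate satisfies $\|\x_k-\xp\|\le CN^{5/2}(\kappa^2\psi_k+\ve\chi)$.
\item If the test fails, then $\psi_k\le C\rho_k\|\bb\|$.
\item If the test succeeds, then $\|\x_k-\xp\|\le CN^{5/2}\tau\chi$.
\item The test succeeds if $C\rho_k<\tau^2$. When $\|\bp\|\ge\tau\kappa\|\bb\|$, it also succeeds if $C\rho_k<\tau\|\bp\|/\|\bb\|$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $\y_k$ from Lemma~\ref{lem:model}(d) and $\z,\n,\sigma$ from Lemma~\ref{lem:approx}. Put $\f e=\y_k-\z\in\X_k$. Lemma~\ref{lem:cond} gives $\|\f e\|\le4\kappa\|\tilde\Hb\f e\|$. By \eqref{eq:z},
\[
\tilde\ff-\tilde\Hb\z=\n+\f g,\qquad\|\f g\|\le|\sigma|\Psi+\eta(\|\z\|+\|\bb\|).
\]
Since $\Hb$ is nearly symmetric, $\|\tilde\Hb^\top\n\|\le\Psi+2\eta\|\n\|$. The normal equations for $\y_k$ now give
\[
\|\tilde\Hb\f e\|^2=\lr{\tilde\Hb\f e,\n+\f g}\le\|\f e\|(\Psi+2\eta\|\n\|)+\|\tilde\Hb\f e\|\,\|\f g\|.
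\]
Therefore $\|\f e\|\le16\kappa^2(\Psi+2\eta\|\n\|)+4\kappa\|\f g\|$, which is $O(\Delta)$ by \eqref{eq:zbound}. So $\|\Z\y_k-\x_\oplus\|\lesssim\Delta$. Since $\f L\x_\oplus=\xp$ and $\|\f L\|=\sqrt M$, Lemma~\ref{lem:model}(d) gives $\|\x_k-\xp\|\lesssim\sqrt N\Delta$. This is (a), because $\Psi\le\frac32\psi_k$.

(b) This is Lemma~\ref{lem:rate} combined with Lemma~\ref{lem:model}(c).

(c) We have $\Phi_k\le\|\n\|$. So \eqref{eq:test} and \eqref{eq:zbound} give
\[
\kappa^2\Psi\lesssim\tau\kappa^2\|\n\|+\tau^2\kappa^2\|\bb\|\lesssim\tau\chi+(N\tau\kappa)\,\kappa^2\Psi.
\]
The last term can be absorbed, so $\kappa^2\Psi\lesssim\tau\chi$. Now apply (a).

(d) Suppose that the test fails. Then \eqref{eq:test} and Lemma~\ref{lem:rate} give $\tau^2\|\bb\|\lesssim\Psi\lesssim\rho_k\|\bb\|$, which proves the first claim. Next, \eqref{eq:star} gives $\|\n\|\le2\Phi_k+2\kappa\Psi\lesssim\Psi/\tau$. Insert this, $N\kappa\le1/\tau$ and $\|\z\|\lesssim\kappa\|\bb\|+\Delta$ into \eqref{eq:nun}. The result is
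\[
\|\bp\|\lesssim\Psi/\tau+\eta\kappa\|\bb\|.
\]
If $\|\bp\|\ge\tau\kappa\|\bb\|$, the last term can be absorbed. Hence $\tau\|\bp\|\lesssim\Psi\lesssim\rho_k\|\bb\|$.
\end{proof}

\section{Consequences}\label{sec:cons}

From now on $C_0$ is fixed and $\tau=C_0N^2\ve$. Assumption~\ref{as:tol} then says that $C_0^2N^3\kappa\ve\le1$.

\subsection{Iteration Counts}

Since $\tau\le1/(2\kappa)$, the points of $\Lambda_\tau$ have modulus between $1/(2\kappa)$ and $2$. Chebyshev polynomials in $t$ give $\rho_k\le2e^{-k/\sqrt\kappa}$ when $\A\succeq\f0$. Chebyshev polynomials in $t^2$ give $\rho_k\le2e^{-\lfloor k/2\rfloor/(2\kappa)}$ in general. Parts (c) and (d) of Theorem~\ref{thm:main} then yield the following.

\begin{corollary}\label{cor:count}
For a suitable absolute constant $C$, let $N\ge C\kappa\log(1/\ve)$, or let $N\ge C\sqrt\kappa\log(1/\ve)$ if $\A\succeq\f0$. If $C_0^2N^3\kappa\ve\le1$, then Algorithm~\ref{alg:main} passes its test within $N$ steps, and its error is $O(N^{9/2}\ve\chi)$.
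\end{corollary}

Clusters and outliers are accounted for through $\rho_k$. On Example~\ref{ex} with $\theta=\ve\to0$, the error is $O(\ve\log^{9/2}(1/\ve))$, while every minimum residual output has error at least $\sqrt\ve/127$.

\begin{remark}[Numerically Singular Matrices]
Suppose the matrix at hand has eigenvalues of modulus at most $\ve$. Let $\A$ be the matrix obtained by setting them to zero. Assumption~\ref{as:round} holds for $\A$ with $2\ve$ in place of $\ve$. So Algorithm~\ref{alg:main} computes the truncated eigendecomposition solution, provided the remaining eigenvalues satisfy Assumption~\ref{as:tol}.
\end{remark}

\subsection{Removing the Polynomial Factor}

Let $\mathcal S(\f g)$ be the output of Algorithm~\ref{alg:main} for the right-hand side $\f g$, with $\mathcal S(\f0)=\f0$. As in iterative refinement for least squares \cite[Chapter 20]{Hi}, we arrange for the correction step to have a small right-hand side even when the residual is large.

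\begin{corollary}\label{cor:refine}
Suppose that $C\rho_N<\tau^2$, with $C$ from Theorem~\ref{thm:main}, and that $N^9\kappa^5\ve$ is below a sufficiently small absolute constant. Compute, in the working precision,
\[
\x'=\A\,\mathcal S(\mathcal S(\bb)),\qquad \x''=\x'+\mathcal S\bigl(\mathcal S(\A(\bb-\A\x'))\bigr).
\]
Then $\|\x''-\xp\|\lesssim\ve\chi$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} gives $\|\mathcal S(\f g)-\A^\dagger\f g\|\lesssim N^{9/2}\kappa^2\ve\|\f g\|$ for every $\f g$. Hence
\[
\|\mathcal S(\mathcal S(\f g))-(\A^\dagger)^2\f g\|\le\delta\|\f g\|,\qquad\delta=O(N^{9/2}\kappa^3\ve).
\]
The hypothesis ensures that $\delta^2\le\ve\kappa$, $\delta\kappa\le1$ and $\ve\kappa^2\le1$. In particular, $\|\mathcal S(\mathcal S(\bb))\|\le2\chi$. So $\f e=\x'-\xp$ satisfies
\[
\|\boldsymbol\Pi\f e\|\le2\ve\chi,\qquad\|\f e\|\le\delta\|\bb\|+2\ve\chi\le3\chi/\kappa^2.
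\]
The computed residual is $\bp-\A\f e+\f g_1$, with $\|\f g_1\|\lesssim\ve\chi/\kappa$, and its norm is $O(\chi/\kappa^2)$. Its computed product with $\A$ is therefore $\f g=-\A^2\f e+\A\f g_1+\f g_2$, with $\|\f g_2\|\lesssim\ve\chi/\kappa^2$. It follows that
\[
\x'+(\A^\dagger)^2\f g-\xp=\boldsymbol\Pi\f e+\A^\dagger\f g_1+(\A^\dagger)^2\f g_2=O(\ve\chi).
\]
The last two runs contribute $\delta\|\f g\|\lesssim\delta^2\|\bb\|+\ve\chi\lesssim\ve\chi$. The final addition contributes $O(\ve\chi)$.
\end{proof}

By Remark~\ref{rem:wedin}, this accuracy is optimal up to an absolute constant.

\subsection{Least-squares Problems of Any Rank}

\begin{corollary}\label{cor:rect}
Let $\f C\ne\f0$ be rectangular with $\|\f C\|\le1$, and apply Algorithm~\ref{alg:main} to
\[
\A=\begin{bmatrix}\f0&\f C\\\f C^\top&\f0\end{bmatrix},\qquad\bb=\begin{bmatrix}\f g\\\f0\end{bmatrix}.
\]
Then the error bounds of Theorem~\ref{thm:main} and Corollary~\ref{cor:refine} hold for the second block of the output, as an approximation to $\f C^\dagger\f g$, with $\kappa=\|\f C^\dagger\|$ and $\chi=\kappa\|\f C^\dagger\f g\|+\kappa^2\|\f g-\f C\f C^\dagger\f g\|$.
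\end{corollary}
\begin{proof}
Here $\|\A^\dagger\|=\|\f C^\dagger\|$, $\xp=(\f0,\f C^\dagger\f g)$ and $\bp=(\f g-\f C\f C^\dagger\f g,\f0)$.
\end{proof}

\section{Conclusion}

On inconsistent symmetric systems, minimizing the residual over $\K_k$ and projecting afterwards can limit the accuracy to the square root of the working precision. Restricting the search space first, by orthogonal transformations, removes this limitation. Together with the test $\psi_k\le\tau|\phi_k|$, it gives a short recurrence that converges at the minimax rate and is forward stable up to a polynomial in the iteration limit. The powers of $N$ come from worst-case estimates and have not been optimized. We report no numerical experiments, and we do not claim backward stability.

\appendix
\section{Rounding Error Analysis}\label{app:round}

Let $\f T$ be the symmetric tridiagonal matrix with diagonal $(\alpha_1,\dots,\alpha_{M-1},0)$ and off-diagonal $(\beta_2,\dots,\beta_M)$. Let $\f V$ have the columns $\f v_j/\|\f v_j\|$, $j\le M$. No global orthogonality of these columns is assumed.

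The first lemma is a version of Greenbaum's backward analysis \cite{Gr} with a perturbation linear in $\ve$. The commutator estimate and the matrix $\f S$ in its proof are due to Paige \cite{P76,P10}. We iterate his augmentation as in the Sz.-Nagy dilation of a contraction. We claim no priority for this lemma.

\begin{lemma}\label{lem:lanczos}
We have $\|\f T\|=O(1)$. There is a matrix $\Z$ with orthonormal columns such that $\f L\Z=\f V$, $\Z\f e_1=(\f V\f e_1,\f0,\dots,\f0)$, and
\[
\|\A_\oplus\Z\y-\Z\f T\y\|\lesssim M^2\ve\|\y\|\qquad\text{for }\y\in\E_{M-1}.
\]
\end{lemma}
\begin{proof}
By induction on $M$, assume that $\beta_j\le2$ for $j<M$. Then all quantities in lines 3--5 are $O(1)$. Assumption~\ref{as:round} gives $\|\f v_j\|=1+O(\ve)$ for $j\le M$ and, for $j<M$,
\begin{equation}\label{eq:local}
(\A\f V-\f V\f T)\f e_j=O(\ve),\qquad\beta_{j+1}\lr{\f v_j,\f v_{j+1}}=O(\ve).
\end{equation}
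The second relation holds because line 3 orthogonalizes $\f a$ against $\f v_j$. Line 4 changes $\f a$ by $O(\ve)$, so it preserves both relations.

Write $\f V^\top\f V=\I+\f U+\f U^\top$, with $\f U$ strictly upper triangular. The matrix $\f X=\f U\f T-\f T\f U$ is upper triangular. For $j<M$, \eqref{eq:local} gives $X_{jj}=\beta_{j+1}U_{j,j+1}-\beta_jU_{j-1,j}=O(\ve)$. Moreover, $\f X-\f X^\top=\f V^\top\f V\f T-\f T\f V^\top\f V$. So, for $i<j<M$, \eqref{eq:local} and the symmetry of $\A$ give
\[
X_{ij}=\lr{\f V\f e_i,\f V\f T\f e_j}-\lr{\f V\f T\f e_i,\f V\f e_j}=O(\ve).
\]
Thus $\f X$ has norm $O(M\ve)$ on $\E_{M-1}$.

Put $\f Y=(\I+\f U)^{-1}$ and $\f S=\I-\f Y$. Both preserve $\E_{M-1}$, and $\f S$ is strictly upper triangular. We have
\[
(\f V\f Y)^\top\f V\f Y=\f Y+\f Y^\top-\f Y^\top\f Y=\I-\f S^\top\f S.
\]
Hence $\|\f S\|\le1$, $\|\f V\f Y\|\le1$ and $\|\f Y\|\le2$. Let $\Z$ consist of the block rows $\f V\f Y\f S^i$, $0\le i<M$. Since $\f S^M=\f0$, the sums for $\Z^\top\Z$ and $\f L\Z$ telescope to $\I$ and $\f V$. The formula for $\Z\f e_1$ follows from $\f S\f e_1=\f0$.

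Note that $\f T\f Y-\f Y\f T=\f Y\f X\f Y=\f S\f T-\f T\f S$. Therefore block $i$ of $\A_\oplus\Z\y-\Z\f T\y$ equals
\[
(\A\f V-\f V\f T)\f Y\f S^i\y+\f V\f Y\f X\f Y\f S^i\y-\sum_{m<i}\f V\f Y\f S^{i-1-m}\f g_m,\qquad\f g_m=\f Y\f X\f Y\f S^m\y .
\]
The first two terms are $O(M\ve\|\y\|)$ in each block. For fixed $m$, the terms that contain $\f g_m$ are distinct blocks of $\Z\f g_m$. Their combined norm is thus at most $\|\f g_m\|\lesssim M\ve\|\y\|$. Summing over $m$ proves the bound.

Finally, $\beta_M\le\|\Z\f T\f e_{M-1}\|\le1+O(M^2\ve)\le2$, which closes the induction.
\end{proof}

\begin{lemma}\label{lem:givens}
Apply \eqref{eq:rot} in finite precision to a tridiagonal matrix with $O(1)$ entries and positive subdiagonal. There is a tridiagonal matrix, with the same subdiagonal and with the other entries changed by factors $1+O(\ve)$, whose exact QR quantities agree with the computed $c_j,s_j,\gamma_j$ to relative error $O(\ve)$, and with the computed $\delta_j,\omega_j$ to absolute error $O(\ve)$.
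\end{lemma}
\begin{proof}
Let $(\tilde c_j,\tilde s_j)$ be the exact normalization of the computed pair $(\bar\gamma_j,a_+)$. It agrees with $(c_j,s_j)$ to relative error $O(\ve)$ in each entry. So the computed $\bar\gamma_j$ equals
\[
\tilde c_{j-1}\,a\,(1+O(\ve))-\tilde s_{j-1}\tilde c_{j-2}\,a_-\,(1+O(\ve)).
\]
Absorb these two factors into the entries $a$ and $a_-$ of column $j$. By induction, the exact rotations of the resulting matrix are $(\tilde c_j,\tilde s_j)$. The claims for $\gamma_j,\delta_j,\omega_j$ follow from \eqref{eq:rot}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
Apply Lemma~\ref{lem:givens} to the first $M-1$ columns of $\f T$, leave the last column unchanged, and call the result $\Hb$. Take $\Z$ from Lemma~\ref{lem:lanczos}. Since $\|\Hb-\f T\|=O(\ve)$, part (a) follows.

(b) The ratios $H_{j+1,j}/H_{j,j+1}$ are $1+O(\ve)$. Hence $\Hb=\boldsymbol\Sigma\f T'\boldsymbol\Sigma^{-1}$, where $\f T'$ is symmetric tridiagonal, $\|\f T'-\f T\|=O(\ve)$, and $\boldsymbol\Sigma=\I+O(M\ve)$ is diagonal with $\Sigma_{11}=1$. Let $\Z_1$ and $\f F$ be the first $M-1$ columns of $\Z$ and of $\A_\oplus\Z-\Z\f T'$, respectively. Then $\|\f F\|\lesssim M^2\ve$, and $\Z_1^\top\f F$ is symmetric. The symmetric matrix
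\[
\widehat\A=\A_\oplus-\f F\Z_1^\top-\Z_1\f F^\top+\Z_1(\Z_1^\top\f F)\Z_1^\top
\]
satisfies $\widehat\A\Z\y=\Z\f T'\y$ on $\E_{M-1}$. Since $\boldsymbol\Sigma^{-1}p(\Hb)\ff=p(\f T')\ff$, part (b) follows.

(c) Mark the exact QR quantities of $\Hb$ by tildes, and define
\[
\bar{\f q}_0=\f e_1,\qquad\f q_j=\tilde c_j\bar{\f q}_{j-1}+\tilde s_j\f e_{j+1},\qquad\bar{\f q}_j=\tilde c_j\f e_{j+1}-\tilde s_j\bar{\f q}_{j-1}.
\]
The columns of $\f Q_j=[\f q_1\cdots\f q_j]$ are an orthonormal basis of $\X_j$, and $\Phi_j=\phi_0\tilde s_1\cdots\tilde s_j$. The computed $|\phi_j|$ and $t_j$ are products, so they agree with $\Phi_j$ and $\lr{\f q_j,\ff}$ to relative error $O(M\ve)$.

Since $\Hb\X_j\subseteq\X_{j+1}$, we have $\Hb\f Q_k=\f Q_{k+1}\f B$ for an upper Hessenberg $\f B\in\R^{(k+1)\times k}$. Multiplying the triangular factor of $\Hb$ by $\f q_j$ gives
\[
B_{jj}=\tilde c_j\tilde c_{j-1}\tilde\gamma_j+\tilde s_j\tilde\delta_{j+1}=\alpha_j'+O(\ve),\qquad B_{j+1,j}=\tilde s_j\tilde\gamma_{j+1}=\beta'_{j+1}(1+O(\ve)).
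\]
For $i<j\le k$, we have $B_{ij}=\lr{\f q_i,\Hb\f q_j}=B_{ji}+O(\ve)$. Now apply Lemma~\ref{lem:givens} to the primed factorization. It gives a tridiagonal $\f B'$ with $\|\f B'-\f B\|\lesssim M\ve$, whose subdiagonal agrees with that of $\f B$ to \emph{relative} error $O(\ve)$.

Let $\f B_j$ and $\f B_j'$ be the leading $(j+1)\times j$ blocks, and let $\sigma_i(\cdot)$ denote singular values. Since $\Hb\ff=\phi_0\tilde\gamma_1\f q_1$, the number $\Psi_j$ is $\phi_0\tilde\gamma_1$ times the product of the sines in the QR factorization of $\f B_j$. That is,
\[
\Psi_j=\phi_0\tilde\gamma_1\prod_{i\le j}\frac{B_{i+1,i}}{\sigma_i(\f B_j)}.
\]
Up to a factor $1+O(M\ve)$, the computed $\psi_j$ is the same expression with $\f B'$ in place of $\f B$. By hypothesis, $\sigma_i(\f B_j)\ge1/(2\kappa)$, so $\sigma_i(\f B_j')/\sigma_i(\f B_j)=1+O(M\kappa\ve)$. Thus $\psi_j/\Psi_j=1+O(M^2\kappa\ve)$, which proves (c).

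(d) The case $k=0$ is trivial. Let $\f G$ be the exact orthogonal factor of $\f B'$, and let $\f R$ be the computed triangular factor, with entries $\omega'_j,\delta'_j,\gamma'_j$. The matrix $\tilde{\f B}=\f G\left[\begin{smallmatrix}\f R\\\f0\end{smallmatrix}\right]$ is within $O(M\ve)$ of $\f B$. In particular, $\|\f R^{-1}\|\le4\kappa$.

Put $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_k)$. Each rotation in line 13 commits an error $O(\ve\|\bb\|)$. Hence $(\boldsymbol\zeta,\bar\zeta_{k+1})=\f G^\top\tilde{\f t}$, with $\|\tilde{\f t}-\f Q_{k+1}^\top\ff\|\lesssim M\ve\|\bb\|$. So $\boldsymbol\xi=\f R^{-1}\boldsymbol\zeta$ minimizes $\|\tilde{\f t}-\tilde{\f B}\boldsymbol\xi\|$. Equivalently, $\y_k=\f Q_k\boldsymbol\xi$ is the required minimizer for
\[
\tilde\Hb=\Hb+\f Q_{k+1}(\tilde{\f B}-\f B)\f Q_k^\top,\qquad\tilde\ff=\ff+\f Q_{k+1}(\tilde{\f t}-\f Q_{k+1}^\top\ff).
\]

It remains to treat the vector updates. Let $\f W=[\f w_1\cdots\f w_k]$ and $\f D=[\f d_1\cdots\f d_k]$, and note that $\|\f V\|_F=\sqrt M$. Each use of line 7 multiplies the previous error by at most $1+O(\ve)$ and adds $O(\sqrt M\ve)$. Therefore
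\[
\|\f W-\f V\f Q_k\|_F\lesssim M^2\ve,\qquad\|\f W\|_F\lesssim\sqrt M.
\]
Line 14 gives $\f D\f R=\f W+\f E$, with $\|\f E\|_F\lesssim\ve(\|\f W\|_F+\|\f D\|_F)$. Since $\|\f R^{-1}\|\le4\kappa$ and $\kappa\ve$ is small, we obtain $\|\f D\|_F\lesssim\sqrt M\kappa$ and $\|\f E\|_F\lesssim\sqrt M\kappa\ve$. The summation for $\x_k$ gives
\[
\|\x_k-\f D\boldsymbol\zeta\|\lesssim M\ve\|\f D\|_F\|\boldsymbol\zeta\|\lesssim M^{3/2}\kappa\ve\|\bb\|.
\]
Finally, $\f D\boldsymbol\zeta=(\f W+\f E)\boldsymbol\xi$, $\f V\f Q_k\boldsymbol\xi=\f L\Z\y_k$ and $\|\boldsymbol\xi\|=\|\y_k\|$. Part (d) follows.
\end{proof}

\section{Further Results}\label{app:fact}

\begin{proof}[Proof of Fact~\ref{fact:mr}]
The MINRES residual $\f r_k^{\mathrm M}\in\K_{k+1}$ satisfies $\A\f r_k^{\mathrm M}\perp\K_k$, and hence $\A^2\f r_k^{\mathrm M}\perp\K_{k-1}$. The search directions $\f p_j\in\K_{j+1}$ of CR and MINRES satisfy $\A^2\f p_j\perp\K_j$. So every vector in $\x_k^{\mathrm M}+\mathrm{Span}\{\f r_k^{\mathrm M},\f p_k,\f p_{k-1}\}$ is a minimum residual output.

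The projection of \cite{LMR} is along $\f r_k^{\mathrm M}$, and that of \cite[Algorithm 4]{LLR} is along $\f p_k$. MINRES-QLP multiplies the triangular factor $\f R_k$ of MINRES on the right by an orthogonal matrix, so that the product is lower triangular. The last column of that orthogonal matrix is parallel to $\f R_k^{-1}\f e_k$. Setting the last coefficient to zero therefore changes $\x_k^{\mathrm M}$ along $\f p_{k-1}$.

For \cite[Algorithm 3]{LLR}, let $\x_j^{\mathrm C}$ and $\f r_j^{\mathrm C}$ be the CG iterates and residuals, and put $S_j=\sum_{i\le j}\|\f r_i^{\mathrm C}\|^{-2}$. The CG direction is $\|\f r_k^{\mathrm C}\|^2\sum_{j\le k}\f r_j^{\mathrm C}/\|\f r_j^{\mathrm C}\|^2$, and its squared norm is $\|\f r_k^{\mathrm C}\|^4S_k$. With this identity and summation by parts, the corrected iterate of that algorithm becomes
\[
\x_k^{\mathrm C}-\frac1{S_k}\sum_{j<k}S_j(\x_{j+1}^{\mathrm C}-\x_j^{\mathrm C})=\frac1{S_k}\sum_{j\le k}\frac{\x_j^{\mathrm C}}{\|\f r_j^{\mathrm C}\|^2}.
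\]
The CG residuals are orthogonal, so this vector is $\x_k^{\mathrm M}$. Its residual is parallel to the CG direction, along which the algorithm then projects.
\end{proof}

\end{document}
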